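# The Error of Oblique Random Projections: An Exact Law and a Two-Sided Finite-Sample Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive reinforcement learning evaluates a policy in a random low-dimensional subspace of a large feature space, using a fixed point, Bellman residual or hybrid method. Liu and Mahadevan gave an upper bound on the resulting error. We replace it by a two-sided formula for each individual problem and trajectory. The squared error is that of a specific ridge-regularized solution in the full space plus an explicit variance term, up to a remainder with Gaussian tails. The formula covers all hybrid methods, on and off the trajectory, once an explicit effective dimension exceeds a constant times $\log(2/\delta)$. It needs no mixing assumption, no lower bound on the smallest eigenvalue, and no symmetry of the linear system. The proof computes the exact distribution of the compressed solution. We also give an upper bound with no condition on the effective dimension.

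## 1 Introduction

Least-squares policy evaluation with $D$ features becomes much cheaper if the features are first mapped to $d\ll D$ dimensions by a Gaussian matrix. This paper determines what that step does to the estimate.

Ghavamzadeh et al. [9] bounded the error of the compressed fixed point (FP) method, and Li et al. [14] added eligibility traces. Liu and Mahadevan [15] used Scherrer's oblique projection view [16] to treat the FP, Bellman residual (BR) and hybrid [11] methods together. These are all upper bounds. They charge a compression cost of order $\sqrt{\log n/d}$ on $n$ samples, whatever the spectrum of the features, and they contain a negative power of a smallest eigenvalue.

More is known in regression, where the linear system is symmetric. There, random projection acts like ridge regularization [3, 7, 13], dimension-free error formulas exist [5, 6], and related estimators are approximately ridge estimators perturbed by Gaussian noise [10]. Except for BR, the systems of policy evaluation are not symmetric. The closest result for them is due to Brellmann et al. [4]. They compute limiting errors of the explicitly regularized FP method with random, possibly nonlinear, features when the numbers of features and visited states grow proportionally.

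We prove a finite-sample formula for the unregularized algorithm of [15], for every hybrid parameter. On the trajectory it reads

$$\|v-\hat v\|_n=\Big(1\pm O\big(\sqrt{\kappa\log(2/\delta)/\Delta}\big)\Big)\sqrt{\mathcal B^2+\mathcal S^2}.$$

Here $\mathcal B$ is the error of a ridge solution, $\mathcal S^2$ is an explicit variance, and $\kappa$ depends only on the discount and the hybrid parameter. For a fixed discount, the effective dimension $\Delta$ is of order $d$ unless the feature spectrum falls steeply near its $d$th eigenvalue. The order $\Delta^{-1/2}$ is optimal. To our knowledge, this is the first dimension-free two-sided formula for non-symmetric compressed systems.

Section 2 defines the estimator, and Section 3 collects deterministic facts about it. Section 4 derives its exact law. Section 5 proves the error bounds, and Section 6 examines their sharpness.

## 2 Approximate Solutions of Markov Decision Processes

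Fix a policy with discount $\gamma\in[0,1)$ and value function $V$, where $|V|\le V_{\max}$. A trajectory $x_1,\dots,x_{n+1}$ yields rewards $r\in\mathbb R^n$, and $v=(V(x_t))_{t\le n}$. The features $\phi(x)\in\mathbb R^D$ satisfy $|\phi(x)|\le\phi_{\max}$. The $n\times D$ matrix $\Phi$ has rows $\phi(x_t)'$, and $K=\Phi'\Phi/n$ has eigenvalues $k_1\ge k_2\ge\cdots$, padded with zeros.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. On $\mathbb R^n$ we use $\langle x,y\rangle=x'y/n$, with norm $\|\cdot\|_n$. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants only.

Let $\hat P$ be the shift, $(\hat Py)_t=y_{t+1}$ for $t<n$ and $(\hat Py)_n=0$. For $\beta\in[0,1]$ put

$$a=\beta\gamma,\qquad L=I-\gamma\hat P,\qquad W=I-a\hat P,\qquad M=W'L.$$

**Definition 1** [15, Algorithm 1]: Let $C\in\mathbb R^{d\times D}$ have independent $\mathcal N(0,1/d)$ entries, independent of the data. The *compressed hybrid solution* is $\hat V=\phi'\hat\alpha$, where

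$$\hat\alpha=C'(CAC')^{+}Cb,\qquad A=\tfrac1n\Phi'M\Phi,\qquad b=\tfrac1n\Phi'W'r.$$

Its values on the trajectory are $\hat v=\Phi\hat\alpha$. They lie in the column space $G$ of $\Psi=\Phi C'$. The choices $\beta=0$ and $\beta=1$ give FP and BR.

## 3 Oblique Projection

Put

$$m_\pm=(1\pm a)(1\pm\gamma),\qquad \kappa=\frac{m_+}{m_-},\qquad c_\beta=\frac{m_++m_-}{2\sqrt{m_+m_-}}.$$

The first lemma is an inequality of Kantorovich type.

**Lemma 1:** For every $x\in\mathbb R^n$,

$$m_-\|x\|_n^2\le\langle x,Mx\rangle\le m_+\|x\|_n^2,\quad \|Mx\|_n^2\le m_+\langle x,Mx\rangle,\quad \|x\|_n\|Mx\|_n\le c_\beta\langle x,Mx\rangle.$$

**Proof:** Let $E=(I-\hat P'\hat P)^{1/2}$, so that $(1+a\gamma)I-M=\gamma\hat P+a\hat P'+a\gamma E^2$. For Euclidean unit vectors $x,y$ we have $|\hat Px|\le1-|Ex|^2/2$. Hence the bilinear form of this matrix is at most

$$\gamma(1-|Ex|^2/2)+a(1-|Ey|^2/2)+a\gamma|Ex||Ey|\le a+\gamma.$$

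Thus $\|M-(1+a\gamma)I\|\le a+\gamma$, which gives the first claim. Squaring gives $\|Mx\|_n^2+m_+m_-\|x\|_n^2\le(m_++m_-)\langle x,Mx\rangle$. The second claim follows from this and the first, and the third from the AM–GM inequality. ∎

Consequently each $y\in\mathbb R^n$ has a unique $Qy\in G$ with $y-LQy\perp WG$. We have $\hat v=Qr$, and $QL$ is the oblique projection of [15, 16].

**Lemma 2:**

- (a) $\|y-QLy\|_n\le c_\beta\min_{u\in G}\|y-u\|_n$.
- (b) $\|Q\|\le1/(1-\gamma)$.
- (c) If $y\perp G$, then $\|Qy\|_n\le a\|y\|_n/\sqrt{m_+m_-}$.

**Proof:** (a) The error $e=y-QLy$ has $Me\perp G$. So $\langle e,Me\rangle=\langle y-u,Me\rangle$ for all $u\in G$, and the last claim of Lemma 1 applies.

(b) For $u=Qy$ we have $\langle Wu,Lu\rangle=\langle Wu,y\rangle$. It suffices to show $\langle Wu,Lu\rangle\ge(1-\gamma)\|Wu\|_n\|u\|_n$. This is immediate for $\beta=0$. Otherwise it follows from $L=W/\beta-(1/\beta-1)I$ and $\|Wu\|_n\ge(1-a)\|u\|_n$.

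(c) Assume $Qy=se$ with $s>0$ and $\|e\|_n=1$. Write $\hat Pe=pe+f$ with $f\perp e$, and let $z=\|\hat Pe\|_n\le1$. The equation in (b) gives

$$s\,[1-(a+\gamma)p+a\gamma z^2]\le a\|f\|_n\|y\|_n.$$

The bracket equals $\langle e,Me\rangle>0$. By Cauchy–Schwarz, $(a+\gamma)p+\sqrt{m_+m_-}\|f\|_n\le(1+a\gamma)z$. So the bracket is at least $\sqrt{m_+m_-}\|f\|_n+(1-z)(1-a\gamma z)$, which proves (c). ∎

For $\beta=0$, part (a) gives the classical factor $(1-\gamma^2)^{-1/2}$; see [16].

**Assumption 1:** $A_s=(A+A')/2$ is positive semidefinite with rank greater than $d$, and $b\ne0$.

By Lemma 1, $m_-K\preceq A_s\preceq m_+K$. The assumption therefore excludes only two trivial cases. If $b=0$, then $\hat\alpha=0$. If $\operatorname{rank}\Phi\le d$, then compression almost surely has no effect on $\hat v$.

For $\mu>0$ define

$$B_\mu=\mu(A+\mu I)^{-1},\quad T_\mu=I-B_\mu,\quad U_\mu=B_\mu-T_\mu,\quad H_\mu=\tfrac14(I-U_\mu'U_\mu),$$

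$$h_\mu=B_\mu b,\qquad \Delta_\mu=\operatorname{tr}H_\mu,\qquad \Theta_\mu=\operatorname{tr}(B_\mu T_\mu)=\Delta_\mu+\tfrac18\|U_\mu-U_\mu'\|_F^2.$$

The matrix $B_\mu'T_\mu=B_\mu'AB_\mu/\mu$ has symmetric part $H_\mu$ and skew part $(U_\mu'-U_\mu)/4$. Hence

$$0\preceq H_\mu\preceq I/4,\qquad \|U_\mu\|,\ \|B_\mu\|,\ \|T_\mu\|\le1,\qquad \Theta_\mu\ge\Delta_\mu>0.\tag{1}$$

The derivative of $\operatorname{tr}T_\mu$ with respect to $\log\mu$ is $-\Theta_\mu$. Since $\ker A=\ker A'\subseteq\ker A_s$, this trace decreases from $\operatorname{rank}A>d$ to $0$.

**Definition 2:** The *implicit ridge parameter* $\lambda>0$, the *ridge solution* $\alpha_\lambda$ and the *effective dimension* $\Delta$ are given by

$$\operatorname{tr}\big[A(A+\lambda I)^{-1}\big]=d,\qquad \alpha_\lambda=(A+\lambda I)^{-1}b,\qquad \Delta=\Delta_\lambda=d-\|A(A+\lambda I)^{-1}\|_F^2.$$

We also write $\Theta=\Theta_\lambda$. None of these quantities depends on $C$.

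**Lemma 3:** For $\mu=\lambda e^t$, the ratios $|h_\mu|/|h_\lambda|$, $\Delta_\mu/\Delta$ and $\Theta_\mu/\Theta$ lie in $[e^{-6|t|},e^{6|t|}]$.

**Proof:** Let $Z=B_\lambda^{-1}B_\mu=B_\mu+e^tT_\mu$, whose inverse is $B_\lambda+e^{-t}T_\lambda$. For $x>0$, the matrix $B_\mu+xT_\mu=\frac{1+x}2I+\frac{1-x}2U_\mu$ has norm at most $\max(1,x)$. So $\|Z^{\pm1}\|\le e^{|t|}$. Now use $h_\mu=Zh_\lambda$, and take symmetric and skew parts of $B_\mu'T_\mu=e^{-t}Z'B_\lambda'T_\lambda Z$. ∎

The next lemma estimates $\lambda$ and $\Delta$ from the features alone. Let $\lambda_K$ solve $\sum_jk_j/(k_j+\lambda_K)=d$. Then $k_{2d}\le\lambda_K\le\operatorname{tr}K/d$.

**Lemma 4:** For the matrix $A$ of Definition 1,

$$m_-\lambda_K\le\lambda\le m_+\lambda_K,\qquad \Delta\ge\frac{d}{4\kappa^{3/2}}\cdot\frac{k_{2d}}{k_{\lceil d/2\rceil}}.$$

If $\operatorname{tr}K\ge(\kappa+1)dk_1$, then $\Delta\ge d/2$.

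**Proof:** Work at $\mu=\lambda$ in an orthonormal eigenbasis $(e_j)$ of $K$, and put $z_j=m_+k_j/\lambda$. With $u=\Phi Be_j$ we have $H_{jj}=\langle u,Mu\rangle/\lambda$ and $Te_j=\Phi'Mu/(n\lambda)$. Lemma 1 gives

$$H_{jj}\ge z_jB_{jj}^2/\kappa,\qquad T_{jj}^2\le z_jH_{jj},\qquad |Te_j|^2\le z_1H_{jj}.\tag{2}$$

Also $B_{jj}=H_{jj}+|Be_j|^2$ and $T_{jj}=H_{jj}+|Te_j|^2$. Together with (2) and $B_{jj}+T_{jj}=1$, these give

$$\frac{z_j}{\kappa+z_j}\le T_{jj}\le\frac{z_j}{1+z_j}.$$

Summing over $j$ proves the bounds on $\lambda$. In particular $z_j\le\kappa k_j/\lambda_K$.

By (2), $H_{jj}\ge T_{jj}B_{jj}/\sqrt\kappa$. For $j>d/2$ we have $B_{jj}\ge1/(1+z_j)\ge k_{2d}/(2\kappa k_{\lceil d/2\rceil})$, and $\sum_{j>d/2}T_{jj}\ge d/2$. This proves the first bound on $\Delta$.

Under the last hypothesis, $\lambda_K\ge\operatorname{tr}K/d-k_1\ge\kappa k_1$. Then $z_1\le1$, so $T_{jj}\le2H_{jj}$ for all $j$. ∎

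## 4 Finite-sample Analysis

In this section the data are fixed and only Assumption 1 is used. Let $P_0$ be the standard Gaussian measure on $\mathbb R^D$.

Given $\mu>0$ and $g\in\mathbb R^D$, drop the subscript $\mu$ and let $\tau$ be the positive root of

$$\tau^2\,g'Hg=|h|^2+\tau\,h'Ug.\tag{3}$$

Put $y=h+\tau Bg$ and $\rho=h-\tau Tg$, so that (3) says $y'\rho=0$. With $\Pi$ the orthogonal projector onto $\rho^\perp$, define

$$J=(y'Ty)(\rho'B\rho)+(y'B\rho)(\rho'By),\qquad \Omega=\frac{2J}{\tau^2(|h|^2+\tau^2g'Hg)},$$

$$\check A=\Pi\Big(A-\frac{Ayy'A}{y'Ay}\Big)\Pi,\qquad \pi_{\check A}(\nu)=\frac{\nu^{-(d-1)}\,\mathsf e_{d-1}(\check A)}{\det(I+\check A/\nu)}.$$

Here $\mathsf e_k$ is the sum of the principal $k\times k$ minors, with $\mathsf e_0=1$. Since $\operatorname{rank}A_s\ge2$, all these quantities are defined for almost every $g$.

**Proposition 1:** (Exact Law) On an enlarged probability space there are random $\mu>0$ and $g\in\mathbb R^D$ such that

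$$\hat\alpha=(A+\mu I)^{-1}(b+\tau g).\tag{4}$$

The pair $(\log\mu,g)$ has density $\Omega\,\pi_{\check A}(\mu)$ with respect to the product of Lebesgue measure and $P_0$.

**Proof:** *Step 1: a Kac–Rice computation.* The method is classical [2], and we give the argument directly. Let $X=\sqrt d\,C'$ have columns $X_1,\dots,X_d$. Almost surely $X'A_sX\succ0$, so $\det(X'AX)>0$ and $\hat\alpha=X\hat w$ with $\hat w=(X'AX)^{-1}X'b$.

For $\alpha\in\mathbb R^D$ write $\rho=b-A\alpha$; Step 3 shows that this agrees with the notation above. Almost surely $X'b\ne0$ and $b\notin\operatorname{range}(AX)$. So $(|\hat w|,\hat\alpha)$ lies in the open set

$$\mathcal O=\{(s,\alpha):s>0,\ \alpha'A\alpha>0,\ \rho\ne0\}.$$

Let $\varphi$ be continuous with compact support in $\mathcal O$, and let $p_\epsilon$ be the $\mathcal N(0,\epsilon^2)$ density. An affine change of variables and bounded convergence give

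$$\mathbb E\varphi(|\hat w|,\hat\alpha)=\lim_{\epsilon\to0}\int_{\mathbb R^d}\mathbb E\Big[\varphi(|w|,Xw)\det(X'AX)\prod_{j=1}^dp_\epsilon\big(X_j'(b-AXw)\big)\Big]dw.$$

By rotation invariance we may use polar coordinates and take $w=se_1$. Condition on $\alpha=sX_1$.

The factor $j=1$ tends to $s\,\delta_0(\alpha'\rho)$. Here $\delta_0(f)\,d\alpha$ denotes surface measure on $\{f=0\}$ divided by $|\nabla f|$. The level set is regular in $\mathcal O$, because $\alpha'\nabla(\alpha'\rho)=-\alpha'A\alpha$ on it.

In the limit, the factors $j\ge2$ contribute $(2\pi|\rho|^2)^{-(d-1)/2}$ and make $X_2,\dots,X_d$ standard Gaussian on $\rho^\perp$. The conditional expectation converges uniformly on the support of $\varphi$, since the determinant is a polynomial.

Take the Schur complement of the first entry of $X'AX$. By Cauchy–Binet, the conditional mean of the determinant on the level set is $s^{-2}(\alpha'A\alpha)(d-1)!\,\mathsf e_{d-1}(\check A)$, where $\check A$ is formed with $\alpha$ in place of $y$. Thus $(|\hat w|,\hat\alpha)$ has law

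$$\frac{2\pi^{d/2}(d-1)!}{\Gamma(d/2)}\;\frac{s^{d-2}\,(\alpha'A\alpha)\,\mathsf e_{d-1}(\check A)}{(2\pi|\rho|^2)^{(d-1)/2}}\;\frac{e^{-|\alpha|^2/2s^2}}{(2\pi s^2)^{D/2}}\;\delta_0(\alpha'\rho)\,ds\,d\alpha.$$

*Step 2: an auxiliary variable.* Let $\chi$ be an independent chi variable with $d+1$ degrees of freedom, and set

$$\mu=\frac{|\rho|}{s\chi},\qquad \tau=s\mu,\qquad g=\frac{\mu\alpha-\rho}{\tau}.$$

Then (4) holds. The conditional density of $\log\mu$ is $2^{(1-d)/2}\chi^{d+1}e^{-\chi^2/2}/\Gamma(\frac{d+1}2)$. On the level set, $|\alpha|^2/s^2+\chi^2=|g|^2$. Using $\Gamma(\frac d2)\Gamma(\frac{d+1}2)=2^{1-d}\sqrt\pi\,(d-1)!$, the joint law becomes

$$2s^{-3}\mu^{-d-1}|\rho|^2(\alpha'A\alpha)\,\mathsf e_{d-1}(\check A)\,\frac{e^{-|g|^2/2}}{(2\pi s^2)^{D/2}}\,\delta_0(\alpha'\rho)\,ds\,d\alpha\,d\log\mu.\tag{5}$$

*Step 3: a change of variables.* By (4), $\mu\alpha=h+\tau Bg=y$ and $\rho=h-\tau Tg$. Let $u=\alpha/|\alpha|$ and $e=\rho/|\rho|$. Compute the determinant of the compression of $I-uu'+A/\mu$ to $e^\perp$ in two ways, by a Schur complement and by Jacobi's complementary minor identity. This gives

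$$\frac{u'Au}{\mu}\det(I+\check A/\mu)=\det(I+A/\mu)\big[(e'Be)(1-u'Bu)+(u'Be)(e'Bu)\big].$$

Equivalently, $\mu|\rho|^2\alpha'A\alpha=J\det(I+A/\mu)/\det(I+\check A/\mu)$. Substitute this into (5), together with

$$d\alpha=\frac{s^D\,dg}{\det(I+A/\mu)},\qquad ds=\frac{d\tau}\mu,\qquad \delta_0(\alpha'\rho)=\mu\,\delta_0(y'\rho).$$

The result is

$$2\tau^{-3}J\,\pi_{\check A}(\mu)\,\delta_0(y'\rho)\,d\tau\,P_0(dg)\,d\log\mu.$$

At the root of (3), $|\partial_\tau(y'\rho)|=(|h|^2+\tau^2g'Hg)/\tau$. Integrating over $\tau$ finishes the proof. ∎

Let $f(t,g)$ be the density of $(t,g)$, where $t=\log(\mu/\lambda)$. We now show that $t$ is small and that events rare under $P_0$ remain rare for $g$.

**Proposition 2:** There is a universal $c>0$ such that, if $\Delta\ge1/c$, then for all $t$,

$$\|f(t,\cdot)\|_{L^2(P_0)}\lesssim\sqrt\Theta\,\exp\big(-c\,\Theta\min(t^2,|t|)\big).$$

**Proof:** *Step 1: the factor $\Omega$.* Fix $\mu$. Rescaling $b$ does not change $\Omega$, so assume $|h|=1$. Put $q=g'Hg$, $\omega=1+\tau^2q$, $p_1=y'B\rho$ and $p_2=\rho'By$. From $Ty+B\rho=h$ and $y'\rho=0$,

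$$J=(y'h)(\rho'h)+p_2\,y'h-p_1\,\rho'h.$$

We have $y-\rho=\tau g$ and $y+\rho=2h+\tau Ug$, and (3) gives $(y+\rho)'h=\omega$. Therefore

$$\Omega=\frac{\omega}{2\tau^2}-\frac{(h'g)^2}{2\omega}+\frac{p_2-p_1}{\tau^2}+\frac{(p_1+p_2)\,h'g}{\tau\omega}.$$

Expanding with $B=(I+U)/2$ and $y'\rho=0$ gives

$$p_2-p_1=\tfrac\tau2h'(U-U')g+\tfrac{\tau^2}4g'U'(U-U')g,$$

$$p_1+p_2=h'Uh+\tfrac\tau2h'(U+U')Ug-\tau^2g'HUg.$$

Since $|g'HUg|\le\sqrt q\,|H^{1/2}Ug|$ and $\omega\ge\max(1,2\tau\sqrt q)$,

$$0\le\Omega\le\tau^{-2}+q+\frac{|h'(U-U')g|}{\tau}+|g'U'(U-U')g|+|h'g|\Big(\frac1\tau+|h'(U+U')Ug|+|H^{1/2}Ug|\Big).$$

For any normalization of $h$, equation (3) implies

$$\big|\,|h|/\tau-\sqrt{g'Hg}\,\big|\le|h'Ug|/|h|.\tag{6}$$

Under $P_0$, the linear forms above have $L^4$ norms $O(1)$ by (1). The variables $\sqrt q$, $|H^{1/2}Ug|$ and $1/\tau$ have $L^4$ norms $O(\sqrt{1+\Delta_\mu})$. The matrix $U'(U-U')$ has trace $\frac12\|U-U'\|_F^2\le4\Theta_\mu$ and Frobenius norm at most $\sqrt{8\Theta_\mu}$. It follows that

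$$\|\Omega\|_{L^2(P_0)}\lesssim1+\Theta_\mu.\tag{7}$$

*Step 2: the factor $\pi$.* Freeze $\check A$ and let $\nu$ vary. For any $x$ we have $x'\check Ax=\tilde x'A\tilde x\ge0$, where $\tilde x=\Pi x-y(y'A\Pi x)/(y'Ay)$. So the eigenvalues of $\check A$ have nonnegative real parts. Hence the polynomial $z\mapsto\det(I+z\check A/\nu)$ splits into factors of degree at most two with nonnegative coefficients.

As in [12], $\pi_{\check A}(\nu)$ is then the probability that a sum of independent $\{0,1,2\}$-valued variables equals $d-1$. With $\check T_\nu=\check A(\check A+\nu I)^{-1}$, this sum has mean $\operatorname{tr}\check T_\nu$ and variance $\operatorname{tr}(\check T_\nu-\check T_\nu^2)$.

The matrix $A-\check A$ has rank at most three, and so does $T_\nu-\check T_\nu$. Both $T_\nu$ and $\check T_\nu$ are within $1/2$ of $I/2$ in operator norm. The mean and variance therefore differ from $\operatorname{tr}T_\nu$ and $\Theta_\nu$ by at most $3$. The Berry–Esseen theorem for bounded summands now gives $\pi_{\check A}(\lambda)\lesssim\Theta^{-1/2}$.

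By differentiating the definition of $\pi_{\check A}$,

$$\pi_{\check A}(\lambda e^t)=\pi_{\check A}(\lambda)\exp\int_0^t\big(\operatorname{tr}\check T_{\lambda e^u}-d+1\big)\,du.$$

Moreover $\operatorname{tr}T_{\lambda e^u}-d=-\int_0^u\Theta_{\lambda e^z}\,dz$. By Lemma 3, for a universal $c'>0$ and uniformly in $\check A$,

$$\pi_{\check A}(\lambda e^t)\lesssim\Theta^{-1/2}\exp\big(4|t|-c'\Theta\min(t^2,|t|)\big).$$

Multiply by (7) and use $\Theta_\mu\le e^{6|t|}\Theta$. The resulting factor $e^{10|t|}$ is absorbed once $\Theta$ exceeds a universal constant. ∎

## 5 Error Bound Analysis

Let $\nu_n$ be the smallest positive eigenvalue of $\Psi'\Psi/n$, and let $\Pi^G$ be the orthogonal projector onto $G$. Theorem 1 of [15] bounds $\|v-\hat v\|_n$ by an approximation term, a compression term of order $\sqrt{\log(n/\delta)/d}$, an estimation term proportional to $\sqrt{d/(n\nu_n)}$, and the term

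$$\sqrt{\|QL\|^2-1}\;\|(I-\Pi^G)L^{-1}r\|_n.\tag{8}$$

The last term depends on $C$ and is left unevaluated. Our main theorem evaluates the whole error.

Let $\xi$ be any distribution on states. It may depend on the data, but not on $C$. Let $\|\cdot\|_\xi$ be the $L^2(\xi)$ norm and assume $\Sigma=\int\phi\phi'\,d\xi\ne0$. Define

$$\mathcal B=\|V-\phi'\alpha_\lambda\|_\xi,\qquad \mathcal S^2=\frac{|\alpha_\lambda|^2}{\Delta}\operatorname{tr}(B_\lambda'\Sigma B_\lambda),\qquad \Lambda=\frac{\operatorname{tr}(B_\lambda'\Sigma B_\lambda)}{\|B_\lambda'\Sigma B_\lambda\|}\ge1.$$

We allow an average over $N$ independent draws of $C$ on the same data, a device known from regression [17]. The algorithm of [15] is the case $N=1$.

**Theorem 1:** There are universal constants $c_0,c_1$ with the following property. Fix data satisfying Assumption 1, and let $\bar V$ be the average of $N$ independent compressed solutions. Let $\delta\in(0,1)$ and $\ell=\log(2N/\delta)$. If $\Delta\ge c_0\ell$, then with probability at least $1-\delta$,

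$$\left|\,\|V-\bar V\|_\xi-\sqrt{\mathcal B^2+\mathcal S^2/N}\,\right|\le c_1\sqrt\ell\left(\frac1{\sqrt\Delta}+\frac1{\sqrt\Lambda}\right)\mathcal S.\tag{9}$$

**Proof:** Proposition 2 has three consequences, by integration, Cauchy–Schwarz and Minkowski's inequality respectively:

- (i) $\mathbb P(|t|>x)\lesssim e^{-c\Theta x^2}$ for $0\le x\le1$.
- (ii) An event with sections $\mathcal A_t\subseteq\mathbb R^D$ has probability $\lesssim\sup_tP_0(\mathcal A_t)^{1/2}$.
- (iii) The marginal density of $g$ has $L^2(P_0)$ norm at most a universal constant $c_2\ge1$.

Let $\tau_0=|h_\lambda|/\sqrt\Delta=\lambda|\alpha_\lambda|/\sqrt\Delta$. Define $F:\mathbb R^D\to L^2(\xi)$ by $Fu=(\tau_0/\lambda)\,\phi'B_\lambda u$. Its Hilbert–Schmidt norm is $\mathcal S$, and its operator norm is $\mathcal S/\sqrt\Lambda$.

Consider a single draw of $C$. Apply (i), and apply Gaussian concentration for each fixed $t$ followed by (ii). If $c_0$ is large enough, then with probability at least $1-e^{-\ell}$ we have $|t|\le1$ and

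$$|t|\lesssim\sqrt{\ell/\Delta},\qquad \big|\sqrt{g'H_\mu g}-\sqrt{\Delta_\mu}\big|+\frac{|h_\mu'U_\mu g|}{|h_\mu|}\lesssim\sqrt\ell,$$

$$\|Fg\|_\xi+\|FB_\mu g\|_\xi\lesssim\mathcal S\big(1+\sqrt{\ell/\Lambda}\big).$$

On this event, (6) and Lemma 3 give $\tau/\tau_0=1+O(\sqrt{\ell/\Delta})$.

By (4), $(A+\mu I)(\hat\alpha-\alpha_\lambda)=\tau g-(\mu-\lambda)\alpha_\lambda$. Also $(A+\lambda I)(A+\mu I)^{-1}=I+(e^{-t}-1)B_\mu$. Hence $\hat V-\phi'\alpha_\lambda=Fg+Fz$, where

$$z=\Big(\frac\tau{\tau_0}-1\Big)g+\frac\tau{\tau_0}(e^{-t}-1)B_\mu g-(1-e^{-t})\frac{h_\mu}{\tau_0}.$$

The last vector has Euclidean norm $O(\sqrt\ell)$. Since $\ell\lesssim\Delta$,

$$\|Fz\|_\xi\lesssim\sqrt\ell\,(\Delta^{-1/2}+\Lambda^{-1/2})\,\mathcal S.\tag{10}$$

By a union bound, (10) holds for all $N$ draws with probability at least $1-\delta/2$.

It remains to control $Y=\|V-\phi'\alpha_\lambda-F\bar g\|_\xi$, where $\bar g$ is the average of the independent vectors $g_1,\dots,g_N$. As a function of these vectors, $Y$ is Lipschitz with constant $\mathcal S/\sqrt{N\Lambda}$. Under $P_0^{\otimes N}$ its mean square is $\mathcal B^2+\mathcal S^2/N$. Gaussian concentration, with the Poincaré inequality to compare the mean and the root mean square, gives

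$$\Big|Y-\sqrt{\mathcal B^2+\mathcal S^2/N}\Big|\lesssim\mathcal S\sqrt{\frac{\ell+N}{N\Lambda}}\lesssim\mathcal S\sqrt{\ell/\Lambda}$$

outside a set of Gaussian measure at most $\delta^2c_2^{-2N}/4$. By (iii), independence and Cauchy–Schwarz, the true probability of that set is at most $\delta/2$. Combining this with (10) proves (9). ∎

**Corollary 1:** Let $\xi$ be the empirical distribution of $x_1,\dots,x_n$. Fix $\beta\in[0,1]$, and assume the hypotheses of Theorem 1 with $N=1$. With probability at least $1-\delta$,

$$\left|\frac{\|v-\hat v\|_n}{\sqrt{\mathcal B^2+\mathcal S^2}}-1\right|\le2c_1\sqrt{\frac{\kappa\log(2/\delta)}\Delta}.$$

Moreover $\lambda_K|\alpha_\lambda|^2/\kappa\le\mathcal S^2\le\kappa\lambda_K|\alpha_\lambda|^2$.

**Proof:** Here $\Sigma=K$, and Lemma 1 gives $\lambda H_\lambda/m_+\preceq B_\lambda'KB_\lambda\preceq\lambda H_\lambda/m_-$. By (1), $\Lambda\ge4\Delta/\kappa$. Taking traces and using Lemma 4 gives the bounds on $\mathcal S^2$. ∎

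**Remark:** Liu and Mahadevan asked how $d$ should be chosen. By Theorem 1, choosing $d$ amounts to choosing a ridge parameter through Definition 2 and paying the additional variance $\mathcal S^2$, which averaging reduces. The proof uses only Assumption 1. It therefore also covers other systems with $A_s\succeq0$, such as BR with arbitrary state weights.

Theorem 1 treats the sampling noise exactly, as part of $b$. We next give an upper bound that displays this noise separately and needs no condition on $\Delta$.

**Assumption 2:** Given the history up to $x_t$, the noise $\varepsilon_t=r_t+\gamma V(x_{t+1})-V(x_t)$ is centered and $\sigma$-sub-Gaussian.

When the reward is a function of the state, this holds with $\sigma=\gamma V_{\max}$.

**Theorem 2:** Suppose Assumption 2 holds and $\Phi\ne0$. Let $\ell=\log(4/\delta)$ and $d>4\ell$. With probability at least $1-\delta$ over the data and $C$, for all $\beta\in[0,1]$,

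$$\begin{aligned}\|v-\hat v\|_n\le{}&c_\beta\min_\alpha\left[\|v-\Phi\alpha\|_n+|\alpha|\,\frac{\sqrt{\operatorname{tr}K}+\sqrt{2\ell k_1}}{\sqrt{d-2\sqrt{d\ell}}}\right]+\frac{\beta\gamma\,\|\varepsilon\|_n}{\sqrt{(1-\gamma^2)(1-\beta^2\gamma^2)}}\\&+\frac{\sigma\sqrt{2(d+2)\log\!\big(4+\frac{8\phi_{\max}^2}{d\nu_n}\big)+4\ell}+\gamma V_{\max}}{(1-\gamma)\sqrt n}.\end{aligned}$$

**Proof:** We have $r=Lv+\varepsilon-\gamma V(x_{n+1})e_n$. Split $\varepsilon$ along $G$ and $G^\perp$. Lemma 2 gives

$$\|v-\hat v\|_n\le c_\beta\|v-\Pi^Gv\|_n+\frac{a\|\varepsilon\|_n}{\sqrt{m_+m_-}}+\frac{\|\Pi^G\varepsilon\|_n+\gamma V_{\max}/\sqrt n}{1-\gamma}.$$

*The term $\|v-\Pi^Gv\|_n$.* Condition on the data and take a minimizing $\alpha$, which we may assume is nonzero. With $X=\sqrt d\,C'$ and $w=|\alpha|^2X'\alpha/|X'\alpha|^2$, we have $Xw=\alpha+|\alpha|g/\chi$. Here $g$ is standard Gaussian on $\alpha^\perp$, and $\chi^2$ is chi-square with $d$ degrees of freedom. The standard bounds

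$$\chi^2\ge d-2\sqrt{d\ell},\qquad \|\Phi g\|_n\le\sqrt{\operatorname{tr}K}+\sqrt{2\ell k_1}$$

each fail with probability at most $e^{-\ell}$. Since $\Phi Xw\in G$, they give the first term.

*The term $\|\Pi^G\varepsilon\|_n$.* Gaussian concentration of $\|K^{1/2}C'\|_F$ gives $\operatorname{tr}\Psi'\Psi\le3n\phi_{\max}^2$, except with probability $e^{-\ell}$. Conditionally on $C$, Theorem 1 of [1] states that for fixed $u>0$, with probability at least $1-p$,

$$\varepsilon'\Psi(\Psi'\Psi+uI)^{-1}\Psi'\varepsilon\le\sigma^2\big[\log\det(I+\Psi'\Psi/u)+2\log(1/p)\big].$$

Apply this for all $j\ge0$ with $u_j=2^{-j}n\phi_{\max}^2/d$ and $p_j=2^{-j-1}e^{-\ell}$. Take the least $j$ with $u_j\le n\nu_n$. The left side is then at least $\frac n2\|\Pi^G\varepsilon\|_n^2$. The log-determinant is at most $d\log2^{j+2}$, and $2^{j+2}\le4+8\phi_{\max}^2/(d\nu_n)$. This gives the last term. The total failure probability is at most $4e^{-\ell}=\delta$. ∎

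**Remark:** Compared with [9, 15], the compression term has no $\log n$, and $\nu_n$ appears only inside a logarithm. The factor $1/(1-\gamma)$ also appears in [9], but not in [15]. Example 4 shows that the estimate used in [15] to avoid it is not valid.

## 6 Examples

The following examples are analytic.

**Example 1:** (Optimality of the remainder) Take $\gamma=0$, $K=I_D$ and $r=v=\Phi\alpha$ with $|\alpha|=1$, where $d<D\le2d$. Then

$$\lambda=\frac{D-d}d,\qquad \Delta=\frac{d(D-d)}D,\qquad \mathcal B^2+\mathcal S^2=1-\frac dD.$$

Here $\hat\alpha$ is the orthogonal projection of $\alpha$ onto a uniformly random subspace, so $\|v-\hat v\|_n^2$ has the $\mathrm{Beta}(\frac{D-d}2,\frac d2)$ law. Its mean is $1-d/D$, and its relative fluctuations are of order $\Delta^{-1/2}$. The order in Corollary 1 therefore cannot be improved. For $D=d+1$ the error does not concentrate, however large $d$ is. So the condition on $\Delta$ cannot be replaced by one on $d$ alone.

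**Example 2:** (Polynomial spectra) Fix $\gamma$. Suppose $\operatorname{rank}K\ge2d$ and the nonzero eigenvalues satisfy $k_j\asymp j^{-p}$ with $p>1$. Then $\lambda_K\asymp d^{-p}$, and Lemma 4 gives $\Delta\asymp d$. For every $\beta$, the formula on the trajectory has relative accuracy of order $\sqrt{\log(2/\delta)/d}$, with $\mathcal S\asymp d^{-p/2}|\alpha_\lambda|$. This decay is faster than the $d^{-1/2}$ of [9, 14, 15], and it is also a lower bound on the error.

**Example 3:** (Double-sampling bias) Let $\gamma>0$, and consider the chain on $\{\pm1\}$ with $\mathbb E[x_{t+1}\mid x_t]=px_t$, where $p=(a+\gamma)/(1+a\gamma)$. Take the reward $(1-\gamma p)x$ and the feature $(x,0,\dots,0)$. Then $V(x)=x$ and $G=\operatorname{span}(v)$. By the ergodic theorem,

$$\|v-\hat v\|_n\to\frac{a\gamma}{1+a\gamma},\qquad \|\varepsilon\|_n\to\gamma\sqrt{1-p^2}.$$

The ratio of the limits is $a/\sqrt{m_+m_-}$, so the coefficient of $\|\varepsilon\|_n$ in Theorem 2 is exact. For $\beta=0$ the error tends to zero, while the term (8) does not.

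**Example 4:** (The horizon factor) Take the same chain with $p=\gamma$, reward $x$, and one constant feature. Then $V(x)=x/(1-\gamma^2)$. With $\bar x$ the average state, the mean of the entries of $L^{-1}r-v$ is $\gamma\bar x/(1-\gamma^2)+o(n^{-1/2})$. Moreover $\sqrt n\,\bar x$ converges in law to $\mathcal N(0,\frac{1+\gamma}{1-\gamma})$. This mean is therefore of order $(1-\gamma)^{-3/2}n^{-1/2}$ for $\gamma$ near $1$. Proposition 3 of [15] would bound it by order $(1-\gamma)^{-1}n^{-1/2}$, so that proposition fails as stated. Our proofs do not use it.

## 7 Summary

A compressed oblique solution is exactly a ridge solution with a random parameter and a perturbed right-hand side. We computed the joint law of these two random objects and deduced a two-sided error formula for the FP, BR and hybrid methods. Its constants do not depend on the number of features, the sample size or the discount.

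Two restrictions remain. The exact law relies on the rotation invariance of $C$, so sparse or structured projections need another argument. It also relies on $A_s\succeq0$, which can fail for the FP method with off-policy data.
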